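# The Number of Divisions Needed to Recognize a Canonical Coin System

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin system is canonical if the greedy algorithm pays every amount with as few coins as possible. Pearson [P] showed that a system of $n$ coins can be tested for this property with $O(n^3)$ arithmetic operations, however large the coins are. We ask how far such a bound can be lowered. We consider algorithms that add, subtract, multiply, compare, and divide with rounding on integers of unrestricted size, and whose number of steps is bounded in terms of $n$ alone.

We prove that every such test makes at least $(n-1)(n-2)/2$ divisions on some input, no matter how many other operations it uses. The count is exact: a variant of Pearson's test makes just this many divisions, together with $O(n^4)$ other operations. The same lower bound shows that the known $O(n^2)$ test for totally greedy systems is optimal in this model. We also show that, for coins written in binary, both recognition problems are P-complete.

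## 1 Introduction

The greedy way to make change is to hand over the largest coin that fits and repeat. Whether this is always best depends delicately on the denominations. It is always best for the system
$$1,\quad 1000,\quad 99999,\quad 998989.$$
If the last coin is changed to $998991$, the greedy algorithm spends 1001 coins on the amount $11\cdot 99999$, for which eleven suffice. One tells the two systems apart by dividing one coin by another, dividing what is left over by a third, and so on. In this paper we determine how many divisions are unavoidable.

**Definition 1** A *coin system* is a vector $C=(c_1,\dots,c_n)$ of integers with $1=c_1<\dots<c_n$. A *representation* of an integer $x\ge0$ is a vector $V$ of non-negative integers with $V\cdot C=x$. Its *size* $|V|$ is the sum of its entries. The *greedy representation* $G(x)=(v_1,\dots,v_n)$ is given by
$$r_n=x,\qquad v_k=\lfloor r_k/c_k\rfloor,\qquad r_{k-1}=r_k-v_kc_k\qquad(k=n,\dots,1).$$

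We list the coins in increasing order, the reverse of the order in [P].

**Definition 2** An amount $x$ is a *counterexample* if it has a representation of smaller size than $G(x)$. The system $C$ is *canonical* if it has no counterexample, and *totally greedy* if $(c_1,\dots,c_i)$ is canonical for every $i$. For $\rho\ge1$, it is *$\rho$-bad* if some $x$ has a representation $V$ with $|G(x)|>\rho|V|$.

A lower bound needs a model of computation. We use the usual one for algorithms with integer division.

**Definition 3** A *computation tree* for $n$ coins is a finite rooted tree with inputs $c_1,\dots,c_n$. An internal node either computes an integer or branches three ways on the sign of an available value, that is, an input or a previously computed integer. The integer computed may be any constant, or $u+v$, $u-v$, $uv$ or $\lfloor u/v\rfloor$ for available values $u,v$. The last operation is called a *division*, and returns 0 if $v=0$. Each leaf accepts or rejects.

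Any program with these operations whose running time is bounded by a function of $n$ unfolds into one tree for each $n$. Indirect addressing can be simulated by comparing addresses. Exact rational arithmetic can be simulated on numerators and denominators, so only the steps that round count as divisions. Bitwise operations are not included. The model is a strong one: for example, it can multiply two $n\times n$ integer matrices in $O(n^2)$ steps [LZ].

Chang and Gill [CG] and Kozen and Zaks [KZ] gave tests for canonicity whose running time grows with the values of the coins. Pearson [P] removed this dependence. He showed that the smallest counterexample is among $O(n^2)$ candidates, which can be read from the vectors $G(c_k-1)$, and so obtained an $O(n^3)$ test. Quadratic tests are known for systems promised to have no counterexample below $c_n$ [C], and for deciding whether a system is totally greedy [MNT, CCS]. We know of no earlier unconditional superlinear lower bound for recognizing canonical or totally greedy systems. The lower bounds for greatest common divisors in models with division [MST, DM] are of a different kind, since they concern two inputs and grow with their length.

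Computing Pearson's vectors $G(c_k-1)$ directly takes $\binom{n-1}{2}$ divisions. In Section 2 we show that no computation tree decides canonicity with fewer. This remains true if the tree only has to distinguish totally greedy systems from $\rho$-bad ones, for any fixed $\rho$. In Section 3 we show that no further division is needed once these vectors are known. Thus the number of divisions is determined exactly, and the exponent in Pearson's bound cannot be brought below 2 in this model. We do not determine the total number of operations needed. In Section 4 we turn to binary inputs and show that the test cannot be parallelized efficiently unless P = NC.

## 2 A quadratic lower bound

Fix $n\ge3$. We will construct a family of coin systems with $\binom n2$ parameters, in which canonicity requires every parameter to be positive. An algorithm starts with $n-1$ nontrivial inputs, and each division supplies at most one more algebraically independent quantity. We will see that, until it has $\binom n2$ of these, some parameters can change sign without affecting any comparison it has made.

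We use the following result of Magazine, Nemhauser and Trotter [MNT]; see also [VZ, Theorem 2.7].

**One-point theorem** *Suppose that $(c_1,\dots,c_i)$ is canonical and $c_{i+1}>c_i$. Let $q=\lceil c_{i+1}/c_i\rceil$. Then $(c_1,\dots,c_{i+1})$ is canonical if and only if $|G(qc_i-c_{i+1})|<q$.*

Take variables $q_i$ for $1\le i\le n-1$ and $d_{ij}$ for $1\le j<i\le n-1$. There are
$$m=(n-1)+\binom{n-1}{2}=\binom n2$$
of them, and we also list them as $X_1,\dots,X_m$. Define polynomials by
$$c_1=1,\qquad c_{i+1}=q_ic_i-\sum_{j<i}d_{ij}c_j. \tag{1}$$

A vector $w\in\mathbb R^m$ assigns a weight to each variable. Call it *admissible* if
$$w(q_1)>w(q_2)>\dots>w(q_{n-1})>w(d_{ij})>0\quad\text{for all } i,j.$$
Given an admissible integer vector $N$, a sign vector $\varepsilon\in\{1,-1\}^m$ and a positive integer $t$, let $C(\varepsilon,t)$ be the integer vector obtained from (1) by substituting
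$$X_k=\varepsilon_kt^{N_k}\qquad(1\le k\le m). \tag{2}$$

**Lemma 1** *Fix an admissible integer vector $N$, a number $\rho\ge1$, and a sign vector $\varepsilon$ that gives every $q_i$ the sign $+1$. For all sufficiently large $t$, the vector $C(\varepsilon,t)$ is a coin system, and*

*(a) if every $d_{ij}$ is positive, it is totally greedy;*

*(b) if some $d_{ij}$ is negative, it is $\rho$-bad.*

**Proof.** All estimates are for $t\to\infty$. Since $d_{ij}=o(q_i)$, induction in (1) gives $c_{i+1}\sim q_ic_i$. In particular, the coins are positive and increasing.

Fix $i$, and put $P_l=\sum_{j\le l}d_{ij}c_j$ for $0\le l<i$. Then $q_ic_i=c_{i+1}+P_{i-1}$. Because $1\le|d_{ij}|=o(q_j)$, we have $c_j\le|d_{ij}c_j|=o(c_{j+1})$. Hence
$$P_l=o(c_{l+1}),\qquad\text{and } P_l \text{ has the sign of } d_{il} \text{ when } l\ge1. \tag{3}$$

In case (a), $0\le P_l<c_{l+1}$ for every $l<i$. Therefore $q_i=\lceil c_{i+1}/c_i\rceil$, and the greedy algorithm pays $P_{i-1}$ with $d_{ij}$ copies of $c_j$ for each $j<i$. These number fewer than $q_i$ in total. The one-point theorem now applies for $i=1,\dots,n-1$ in turn.

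In case (b), choose $i$ for which some $d_{ij}$ is negative, and take the largest such $j$. Put $P_i=c_i+P_{i-1}$, and consider the amount
$$x=(q_i+1)c_i=c_{i+1}+P_i.$$
By (3), $0<P_l<c_{l+1}$ for $j<l\le i$, whereas $-c_{j+1}<P_j<0$. Since $x\sim c_{i+1}$, the greedy algorithm starts with the coin $c_{i+1}$. Its successive remainders are $P_i,P_{i-1},\dots,P_{j+1}$, followed by
$$P_{j+1}\bmod c_{j+1}=c_{j+1}+P_j\sim q_jc_j.$$
It therefore takes $(1+o(1))q_j$ copies of $c_j$. But $x$ can be paid with $q_i+1$ coins, and $q_j/(q_i+1)\to\infty$ because $j<i$. □

We next want to run a computation tree on the polynomials (1) themselves. The idea of choosing inputs on which rounded quotients become polynomials comes from earlier lower bounds with division [JMW, MST, DM]. The ring we use is a multivariate relative of one introduced by Shepherdson [S].

Fix an admissible $w$ whose entries are linearly independent over $\mathbb Q$. In the ring $L=\mathbb Q[X_1^{\pm1},\dots,X_m^{\pm1}]$, give the monomial $X^\alpha$ the weight $\alpha\cdot w$. Distinct monomials have distinct weights, so every nonzero $f\in L$ has a unique heaviest term $aX^\alpha$. We call this its *leading term*, call $\alpha$ its *leading exponent*, and declare $f>0$ if $a>0$. Leading terms multiply, and $L$ becomes an ordered ring.

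Let $R$ consist of the elements of $L$ that have an integer constant term and no monomial of negative weight. This is a subring of $L$, and it contains the polynomials (1). It also has division with remainder.

**Lemma 2** *If $f,g\in R$ and $g>0$, there is an $h\in R$ with $0\le f-hg<g$.*

**Proof.** Write $g=aX^\beta(1-e)$, where $a>0$ and every monomial of $e$ has negative weight. Choose $k\ge1$ so large that every monomial of $fe^k$ is lighter than $X^\beta$. The element
$$H=a^{-1}X^{-\beta}f\,(1+e+\dots+e^{k-1})$$
satisfies $f-Hg=fe^k$. Split it as $H=H_++r+H_-$, where $r\in\mathbb Q$ and $H_+,H_-$ collect the terms of positive and negative weight. Then $h_0=H_++\lfloor r\rfloor$ lies in $R$, and
$$f-h_0g=(r-\lfloor r\rfloor)g+(H_-g+fe^k).$$
Every monomial in the last parenthesis is lighter than $X^\beta$, and $0\le r-\lfloor r\rfloor<1$. So $-g<f-h_0g<g$, and either $h_0$ or $h_0-1$ will do. □

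The next lemma finds the change of signs. Its first step is the standard fact that the rational rank of a valuation is bounded by the transcendence degree. Its use is in the spirit of Rabin's theorem that verifying $m$ independent inequalities takes $m$ comparisons [R], although here the comparisons are free. Write $\varepsilon^\alpha=\prod_k\varepsilon_k^{\alpha_k}$.

**Lemma 3** *Let $f_1,\dots,f_r\in L$, where $r<m$. There is a sign vector $\varepsilon\ne(1,\dots,1)$ such that $\varepsilon^\alpha=1$ whenever $\alpha$ is the leading exponent of a nonzero element of $\mathbb Q[f_1,\dots,f_r]$.*

**Proof.** Suppose that $m$ nonzero elements $g_1,\dots,g_m$ of this algebra had linearly independent leading exponents. The products $g_1^{k_1}\cdots g_m^{k_m}$ would then have distinct leading exponents, so no nontrivial linear combination of them could vanish. Thus $g_1,\dots,g_m$ would be algebraically independent over $\mathbb Q$. This is impossible in an algebra with fewer than $m$ generators.

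All the leading exponents therefore lie in a proper subspace of $\mathbb Q^m$. Choose a nonzero integer vector $s$ orthogonal to this subspace, whose entries have greatest common divisor 1. Put $\varepsilon_k=(-1)^{s_k}$. Some $s_k$ is odd, so $\varepsilon\neq(1,\dots,1)$. For every leading exponent $\alpha$ we have $\varepsilon^\alpha=(-1)^{s\cdot\alpha}=1$. □

We state the lower bound for a finite set of trees, so that it also covers algorithms that make guesses.

**Theorem 1** *Let $n\ge3$ and $\rho\ge1$. Let $\mathcal T$ be a finite set of computation trees for $n$ coins, none of which accepts a $\rho$-bad system. There is a totally greedy system on which every tree in $\mathcal T$ either rejects or makes at least $\binom{n-1}{2}$ divisions.*

**Proof.** Before each division, insert a test of the sign of the divisor. Negate both operands if it is negative, and skip the division if it is zero. This adds no divisions, and ensures that all divisors are positive.

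Run each $T\in\mathcal T$ over $R$ on the inputs (1), using the order of $R$ for branches and Lemma 2 for divisions. Call the resulting path the *symbolic path* of $T$. Let $F_T\subset R$ be the finite set consisting of the inputs, all values computed on this path, and the two elements
$$f-hg,\qquad g-(f-hg) \tag{4}$$
for each division of $f$ by $g$ with quotient $h$. Let $F$ be the union of the sets $F_T$.

We now pass to integers. Consider the finitely many monomials that occur in $F$, together with $1,X_1,\dots,X_m$. Their order by weight is described by finitely many strict homogeneous linear inequalities in $w$. Approximating $w$ by a rational vector and clearing denominators gives an integer vector $N$ that orders them in the same way. In particular, $N$ is admissible.

Let $t$ be a positive multiple of the denominators of all coefficients in $F$. Under the substitution (2), every nonconstant monomial occurring in $F$ becomes $\pm t^k$ with $k\ge1$. So every element of $F$ becomes an integer, whatever $\varepsilon$ is. Take $t$ so large that, for every $\varepsilon$, each nonzero element of $F$ with leading term $aX^\alpha$ receives the sign of $a\varepsilon^\alpha$. Take it also large enough for Lemma 1, for every sign vector to which that lemma applies.

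Call $\varepsilon$ *neutral* for $T$ if $\varepsilon^\alpha=1$ for the leading exponent $\alpha$ of every nonzero element of $F_T$. In that case (2) is a ring homomorphism $L\to\mathbb Q$ that sends each element of $F_T$ to an integer of the same sign.

We claim that, for neutral $\varepsilon$, the integer computation of $T$ on $C(\varepsilon,t)$ follows the symbolic path and computes the images of the symbolic values. This follows by induction along the path. Constants and ring operations commute with the substitution, and branches agree because signs are preserved. At a division, the signs of (4) are preserved. The integer images of $f,g,h$ therefore satisfy $0\le f-hg<g$, which makes the image of $h$ the correct rounded quotient.

The vector $(1,\dots,1)$ is neutral for every tree. Let $C$ be the corresponding system, which is totally greedy by Lemma 1(a). Suppose that some $T\in\mathcal T$ accepts $C$ after $D<\binom{n-1}{2}$ divisions. Then its symbolic path accepts and has $D$ quotients $h_1,\dots,h_D$. Every other computed value is a constant or comes from a ring operation, so
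$$F_T\subset\mathbb Q[c_2,\dots,c_n,h_1,\dots,h_D].$$
This algebra has $n-1+D<m$ generators. By Lemma 3, some $\varepsilon\ne(1,\dots,1)$ is neutral for $T$. Hence $T$ accepts $C(\varepsilon,t)$.

By (1) and admissibility, the leading term of $c_{i+1}$ is $q_1\cdots q_i$. Since the inputs belong to $F_T$, neutrality forces $\varepsilon$ to give every $q_i$ the sign $+1$. It must therefore make some $d_{ij}$ negative. By Lemma 1(b), the accepted system $C(\varepsilon,t)$ is $\rho$-bad, a contradiction. □

Taking a single tree gives the bound we were looking for.

**Corollary 1** *Let $n\ge3$ and $\rho\ge1$. A computation tree that accepts all totally greedy systems of $n$ coins and rejects all $\rho$-bad ones makes at least $\binom{n-1}{2}$ divisions on some totally greedy system. In particular, this holds for every tree that decides canonicity and every tree that decides total greediness.*

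A randomized algorithm whose number of steps, including coin flips, is bounded in terms of $n$ is a finite set of trees. So the bound also holds for some run of such an algorithm, provided it never accepts a non-canonical system and accepts each canonical one with positive probability. The theorem does not cover algorithms that may wrongly accept.

The size of the hard coins depends on the tree. This is unavoidable when arbitrary constants are allowed, because any property of $n$ integers in a fixed finite range can then be decided in $O(n)$ steps (apply [LZ, Proposition 8] to an interpolating polynomial). In particular, we claim no lower bound for coins that fit in a machine word.

## 3 A matching algorithm

We now show that the number $\binom{n-1}{2}$ cannot be increased. For $1\le j<k\le n$, form a vector $V_{jk}$ from $G(c_k-1)$ by setting entries $1,\dots,j-1$ to zero and adding one to entry $j$. In our ordering, Theorem 1 of [P] gives the following.

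**Pearson's theorem** *If $C$ is not canonical, then one of the vectors $V_{jk}$ is a minimum-size representation of its smallest counterexample.*

The vector $V_{1k}$ represents $c_k$, which is never a counterexample. This leaves $\binom{n-1}{2}$ candidates. To compute $G(c_k-1)$ we divide by $c_{k-1},\dots,c_2$, so all the candidates are obtained with
$$\sum_{k=2}^n(k-2)=\binom{n-1}{2}$$
divisions, one per candidate. Pearson's test then runs the greedy algorithm on each amount $V_{jk}\cdot C$, using $O(n^3)$ further divisions in total. We avoid these by starting from $V_{jk}$ and propagating carries. The carries turn out to be bounded in terms of $n$ alone.

For an integer vector $V$, write $S_l(V)=\sum_{j\le l}v_jc_j$.

**Lemma 4** *Let $V$ be an integer vector with $V\cdot C\ge0$ and $|S_l(V)|\le2c_{l+1}$ for $1\le l<n$. Given $C$, $V$ and the vectors $G(c_k-1)$, we can compute $G(V\cdot C)$ with $O(n^2)$ operations and no divisions.*

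**Proof.** Let $E_k$ be the $k$th unit vector, and put $W_k=G(c_k-1)+E_1$ for $k\ge2$. This represents $c_k$ using only smaller coins. The partial sums of a greedy representation are its remainders, so
$$0<S_l(W_k)\le c_{l+1}\qquad(1\le l<k). \tag{5}$$

For $k=n,n-1,\dots,2$, find the carry $\mu=\lfloor S_{k-1}(V)/c_k\rfloor$ and replace $V$ by $V+\mu(E_k-W_k)$. This step leaves $S_l(V)$ unchanged for $l\ge k$, and it achieves $0\le S_{k-1}(V)<c_k$. At the end, these inequalities hold for all $k\ge2$, and $V\cdot C$ has not changed. Since $S_k(V)=v_kc_k+S_{k-1}(V)$, the entries of $V$ are then exactly the quotients in Definition 1.

It remains to find the carries without dividing. Suppose that before step $k$ we have $|S_l(V)|\le Bc_{l+1}$ for all $l<k$, where $B$ is an integer. Then $|\mu|\le B$. By (5), after the step we have $|S_l(V)|\le2Bc_{l+1}$ for all $l<k-1$. Initially $B=2$, so every carry satisfies $|\mu|\le2^{n-1}$.

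We can thus find $\mu$ by binary search, using stored powers of two. Start from $\mu=-2^n$. For $e=n,\dots,0$, add $2^e$ to $\mu$ if $(\mu+2^e)c_k\le S_{k-1}(V)$. Computing $S_{k-1}(V)$, searching, and updating $V$ each take $O(n)$ operations per step. □

**Theorem 2** *For a system of $n\ge3$ coins, one can decide canonicity, and find the smallest counterexample if there is one, with $\binom{n-1}{2}$ divisions and $O(n^4)$ other operations. Consequently, the least worst-case number of divisions of a computation tree that decides canonicity is exactly $\binom{n-1}{2}$.*

**Proof.** Compute the vectors $G(c_k-1)$ and the candidates. We have $S_l(V_{jk})=0$ for $l<j$, and
$$0\le S_l(V_{jk})\le S_l(G(c_k-1))+c_j<2c_{l+1}\qquad(j\le l<n).$$
So Lemma 4 applies to each of the $O(n^2)$ candidates. Whenever $|V_{jk}|<|G(V_{jk}\cdot C)|$, the amount $V_{jk}\cdot C$ is a counterexample. By Pearson's theorem the smallest counterexample, if there is one, is found in this way. The last statement follows from Corollary 1. □

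For totally greedy systems, the total number of operations is settled as well.

**Corollary 2** *For computation trees, deciding whether a system of $n\ge3$ coins is totally greedy takes exactly $\binom{n-1}{2}$ divisions and $\Theta(n^2)$ operations in the worst case. Repeated use of the one-point theorem attains both bounds.*

**Proof.** Every system of two coins is canonical. For $i=2,\dots,n-1$, the one-point test uses one division to find $q$, and $i-2$ more to pay $qc_i-c_{i+1}<c_i$ greedily. The total is $\binom{n-1}{2}$ divisions and $O(n^2)$ operations. Corollary 1 gives the lower bounds. □

The two possible answers differ sharply in cost. If a system is not canonical, a correct guess of $j$ and $k$ lets us confirm this with fewer than $2n$ divisions. By Theorem 1, no guess from a finite set of possibilities depending only on $n$ saves even one division in the worst case when confirming that a system is canonical.

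## 4 A limit on parallel algorithms

In this section the coins are written in binary. Pearson's theorem places the recognition problem in P, and we show that it is complete for that class. The simulation of a circuit by successive remainders follows Karloff and Ruzzo [KR]. The additional task is to make the simulating coins canonical, so that only one last coin decides the answer.

**Theorem 3** *For coins given in binary, deciding canonicity and deciding total greediness are both P-complete under logarithmic-space reductions.*

**Proof.** Both problems are in P by Pearson's theorem. We reduce from the monotone circuit value problem [G]. Regard each gate $j$, including the constant gates, as having at most two predecessors and a threshold $\tau_j\in\{0,1,2\}$. It is true when at least $\tau_j$ of its predecessors are true.

If the circuit has $p$ gates, add $p+1$ gates that copy its output, making $s=2p+1$ in all. The number $\varphi$ of false gates is then at most $p$ if the output is true, and at least $p+1$ otherwise. Number the gates $1,\dots,s$ so that wires run from higher to lower numbers.

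Let $K$ be the least power of two with $K\ge10s$. Put $b_j=K^{j^2-1}$ for $1\le j\le s+1$, and note that
$$(K+3)\sum_{l<j}b_l<b_j. \tag{6}$$
Let $u_j$ be the sum of $b_l$ over the successors $l$ of gate $j$, and put
$$a_j=Kb_j-u_j,\qquad z=\sum_{j\le s}(K-\tau_j)b_j,\qquad q=pK+3s+1.$$
By (6), $(K-1)b_j<a_j\le Kb_j$ and $0<z<b_{s+1}$. The coin system is
$$1=b_1<a_1<b_2<a_2<\dots<b_s<a_s<b_{s+1}<qb_{s+1}-z.$$
Each coin has $O(s^2\log s)$ bits and is a signed sum of polynomially many powers of two. The system can therefore be written down in logarithmic space.

We first show by induction, using the one-point theorem, that the system without its last coin is totally greedy. When $a_j$ is added, the rounded-up ratio is $K$ and the excess is $u_j$. This has a representation with fewer than $s$ coins, so by induction its greedy representation has fewer than $K$.

When $b_{j+1}$ is added, the rounded-up ratio is at least $K^{2j}$, and the excess is less than $a_j$. Its greedy representation has fewer than $K$ copies of each $b_l$ with $l\le j$, and fewer than $2K^{2l}$ copies of each $a_l$ with $l<j$. The total is less than
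$$jK+2\sum_{l<j}K^{2l}<K^{2j},$$
as required. One more application of the one-point theorem shows that the whole system is canonical, and indeed totally greedy, exactly when $|G(z)|<q$.

We claim that, when the greedy algorithm for $z$ reaches the coin $a_j$, the remaining amount is
$$\sum_{l\le j}(K-\tau_l+k_l)b_l,$$
where $k_l$ counts the true predecessors of gate $l$ numbered above $j$. This holds for $j=s$. Assume it for $j$, and write the amount as $(K-\tau_j+k_j)b_j+r$. By (6), $r+u_j<b_j$.

If gate $j$ is true, then $k_j\ge\tau_j$. The algorithm takes one copy of $a_j$, leaving $(k_j-\tau_j)b_j+r+u_j<3b_j$. It then takes at most two copies of $b_j$ and leaves $r+u_j$. If gate $j$ is false, the amount is at most $(K-1)b_j+r<a_j$. The algorithm takes $K-1$ or $K-2$ copies of $b_j$ and leaves $r$. In both cases the claim follows for $j-1$.

Counting the coins used gives
$$\varphi(K-2)\le|G(z)|\le\varphi K+3s.$$
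If the output is true, then $|G(z)|\le pK+3s<q$. Otherwise
$$|G(z)|\ge(p+1)(K-2)=pK+K-s-1\ge q.$$
So the system is totally greedy when the output is true, and is not canonical when it is false. □
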